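\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}[section]
\newcommand{\h}{\mathfrak{h}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A scaling proof of the limit law of the maximal distance test for particle trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briane, Kervrann and Vimond classify a particle trajectory as free, subdiffusive or superdiffusive from its standardized maximal distance to the starting point. Their main theorem identifies the limit law of this statistic under free diffusion, and their proof rests on Donsker's invariance principle. We prove the same theorem in a few lines, with no central limit theorem and no weak convergence in a function space. By scaling, $n$ observations at a fixed lag are distributed as observations of one Brownian path on the grid $\{1/n,\dots,1\}$, and the maximum over this grid converges because the path is continuous. The argument does not need independent increments, so it also gives the limit law under fractional Brownian motion. We add short proofs of the asymptotic level and of the consistency of the test.
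\end{abstract}

\section{Introduction}

A molecule tracked in a living cell may diffuse freely, be held back by traps and obstacles (subdiffusion), or be carried by a motor (superdiffusion). To tell these regimes apart from one trajectory, \citet{BKV} proposed a three-decision test based on how far the particle gets from its first position. Their statistic has since served to detect changes of regime \citep{BKV2} and as a feature for trained classifiers \citep{Janczura}.

\subsection{The problem}
The asymptotic thresholds of the test come from Theorem~3.1 of \citet{BKV}: for a Brownian particle, the statistic converges in law to the maximum over $[0,1]$ of the norm of a standard planar Brownian motion. The only proof of this theorem that we know is theirs (Appendix~A.1 of the arXiv version, whose numbering we use). It writes the observations as a random walk, forms the partial sum process, and applies Donsker's theorem, the continuous mapping theorem on path space, and Slutsky's lemma. The work is done by Donsker's theorem, whose usual proof requires a tightness criterion, a maximal inequality and Prokhorov's theorem \citep{Billingsley}.

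Sampled Brownian maxima have also been studied for their own sake. In dimension one, \citet{AGP} find the limit law of the rescaled gap between the true extremum and the extremum over a grid. This is a much finer result, which relies on Williams' path decomposition. \citet[Corollary~2]{DL} transfer it to Gaussian random walks by Brownian scaling. \citet[Appendix~A.3]{BKV} themselves rescale time to $[0,1]$ for subdiffusive fractional Brownian motion, but use this only to bound the statistic from above.

\subsection{Our contribution}
We show that the invariance principle can be removed from the proof. Its role is to approximate a random walk by a Brownian motion, whereas the walk at hand already lies on a Brownian path. The rescaling just mentioned is therefore an exact identity in law. After it, one only has to evaluate a continuous function at a grid point next to its maximizer. Slutsky's lemma handles the estimator, as in the original proof. These tools are classical and we claim none of them; our observation is that they suffice for the whole theorem.

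Section~\ref{sec:models} fixes the models. Section~\ref{sec:test} states the theorem, followed by two complements on the level and the power of the test. All proofs are in the appendix. The proof of the theorem is Appendix~\ref{app:thm}, and it uses neither complement.

\section{Diffusion models for particle trajectories}\label{sec:models}

Let $(X_t)_{t\ge t_0}$ be a process in $\mathbb{R}^2$, recorded at the times $t_k=t_0+k\Delta$, $0\le k\le n$. The lag $\Delta>0$ and the diffusion coefficient $\sigma>0$ are fixed, and limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm, $\overset{d}{=}$ for equality in law and $\Rightarrow$ for convergence in law.

\subsection{Free diffusion}
A standard planar Brownian motion $(W_s)_{s\ge0}$ is a centred Gaussian process with continuous paths and covariance $\min(s,u)\mathbf{I}_2$. The null hypothesis $H_0$ says that $X_{t_0+t}-X_{t_0}=\sigma B_t$, where $B$ is such a process. For every $a>0$,
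\begin{equation}\label{eq:scaling}
\big(a^{-1/2}B_{as}\big)_{s\ge0}\overset{d}{=}(W_s)_{s\ge0},
\end{equation}
since both sides are centred Gaussian processes with the same covariance.

\subsection{Subdiffusion and superdiffusion}
The following alternatives appear only in Proposition~\ref{prop:alt}.
\begin{itemize}
\item \emph{Fractional Brownian motion}: $X_{t_0+t}-X_{t_0}=\sigma B^{\h}_t$ with $0<\h<1$, where $B^{\h}$ is centred Gaussian with continuous paths and covariance $\frac12(s^{2\h}+u^{2\h}-|s-u|^{2\h})\mathbf{I}_2$. It is subdiffusive for $\h<1/2$ and superdiffusive for $\h>1/2$. Comparing covariances gives
\begin{equation}\label{eq:scalingh}
\big(a^{-\h}B^{\h}_{as}\big)_{s\ge0}\overset{d}{=}(B^{\h}_s)_{s\ge0},\qquad a>0.
\end{equation}
\item \emph{Brownian motion with drift} (superdiffusive): $X_{t_0+t}-X_{t_0}=vt+\sigma B_t$ with $v\ne0$.
\item \emph{Ornstein--Uhlenbeck process} (subdiffusive), taken stationary as in the proofs of \citet{BKV}: the coordinates are independent Gaussian processes with means $\theta_i$ and covariances $\sigma^2e^{-\lambda_i|t-u|}/(2\lambda_i)$, where $\lambda_i>0$, $i=1,2$.
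\end{itemize}

\section{The test procedure for a single trajectory}\label{sec:test}

\subsection{The test statistic}
Given an estimator $\hat\sigma_n\ge0$, the statistic of \citet{BKV} is
\begin{equation}\label{eq:stat}
T_n=\frac{D_n}{\hat\sigma_n\sqrt{n\Delta}},\qquad
D_n=\max_{1\le k\le n}\|X_{t_k}-X_{t_0}\|.
\end{equation}
We read $1/\hat\sigma_n$ as $0$ when $\hat\sigma_n=0$. The probability of that event tends to $0$ in every statement below, so any other convention gives the same limits.

\subsection{Asymptotic behaviour under the null hypothesis}
The main theorem is the following, with its original hypotheses.

\begin{thm}[{\citealp[Theorem~3.1]{BKV}}]\label{thm:main}
Suppose that $H_0$ holds and that $\hat\sigma_n\to\sigma$ in probability. Then
\[
T_n\Rightarrow S_0=\sup_{0\le s\le1}\|W_s\|.
\]
\end{thm}

The new proof is in Appendix~\ref{app:thm}. Now let $q(p)$ be the quantile of order $p$ of $S_0$, and fix $\alpha\in(0,1)$. The asymptotic test declares subdiffusion if $T_n<q(\alpha/2)$, declares superdiffusion if $T_n>q(1-\alpha/2)$, and retains $H_0$ otherwise. To obtain its level from the theorem, one needs $S_0$ to have no atom at the thresholds. This known fact can be read from the Bessel series quoted by \citet{BKV}. Appendix~\ref{app:level} derives it from scaling and continuity instead.

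\begin{prop}\label{prop:level}
The law of $S_0$ has no atom. Hence, under the assumptions of Theorem~\ref{thm:main}, the probability of each of the two rejections tends to $\alpha/2$.
\end{prop}

\subsection{Asymptotic behaviour under parametric alternatives}
Here we take the usual estimator,
\begin{equation}\label{eq:sigma}
\hat\sigma_n^2=\frac1{2n\Delta}\sum_{k=1}^n\|X_{t_k}-X_{t_{k-1}}\|^2 .
\end{equation}

\begin{prop}\label{prop:alt}
In each model of Section~\ref{sec:models}, the estimator $\hat\sigma_n$ of \eqref{eq:sigma} converges in probability to the constant $c>0$ given by $c^2=\E\|X_{t_1}-X_{t_0}\|^2/(2\Delta)$. Under $H_0$, $c=\sigma$. Moreover:
\begin{itemize}
\item for fractional Brownian motion, $n^{1/2-\h}\,T_n\Rightarrow\sup_{0\le s\le1}\|B^{\h}_s\|$;
\item for Brownian motion with drift, $T_n/\sqrt{n\Delta}\to\|v\|/c$ in probability;
\item for the Ornstein--Uhlenbeck process, $T_n\to0$ in probability.
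\end{itemize}
\end{prop}

See Appendix~\ref{app:alt} for the proof. The first two limits are almost surely finite and positive. So $T_n$ tends in probability to $0$ under the two subdiffusive models and to $+\infty$ under the two superdiffusive ones, which is Proposition~2 of \citet{BKV}.

\section{Discussion}

Apart from the consistency of the estimator, the proof of Theorem~\ref{thm:main} uses two properties of the model: the scaling \eqref{eq:scaling} and the continuity of paths. Both are immediate from the definition of the Brownian motion that the theorem assumes, and every convergence in the proof concerns real numbers or real random variables. The same lines therefore apply in any dimension, for any norm, and, with the matching power of $n\Delta$, to any continuous self-similar process. Fractional Brownian motion with $\h\neq1/2$, to which Donsker's theorem does not apply, is one example. The invariance principle remains the natural tool for random walks with non-Gaussian steps, which are not covered by $H_0$.

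\appendix
\section{Proofs}

We use Slutsky's lemma in the following form \citep[Lemma~2.8]{vdV}: if real random variables satisfy $Y_n\Rightarrow Y$ and $A_n\to a$ in probability, with $a$ constant, then $A_nY_n\Rightarrow aY$. No independence is required.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
By \eqref{eq:scaling} with $a=n\Delta$, for each $n$,
\[
\frac{D_n}{\sigma\sqrt{n\Delta}}
=\max_{1\le k\le n}\frac{\|B_{k\Delta}\|}{\sqrt{n\Delta}}
\overset{d}{=}\max_{1\le k\le n}\|W_{k/n}\|=:M_n .
\]
Fix a path of $W$. By continuity, $S_0=\|W_{s^*}\|$ for some $s^*\in[0,1]$. Choose $k_n\in\{1,\dots,n\}$ with $|k_n/n-s^*|\le1/n$. Then
\[
S_0\ \ge\ M_n\ \ge\ \|W_{k_n/n}\|\ \longrightarrow\ \|W_{s^*}\|=S_0 .
\]
Thus $M_n\to S_0$ on every path, hence in law, and so $D_n/(\sigma\sqrt{n\Delta})\Rightarrow S_0$. The statistic $T_n$ is this variable multiplied by $\sigma/\hat\sigma_n$, which tends to $1$ in probability. Slutsky's lemma gives $T_n\Rightarrow S_0$. \qed

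\subsection{Proof of Proposition~\ref{prop:level}: the asymptotic level}\label{app:level}
The idea of excluding atoms by self-similarity is not new; see \citet{OV}. Fix $x\ge0$, put $R_t=\sup_{s\le t}\|W_s\|$, and consider the random set
\[
A=\{t>0:\ \|W_t\|<R_t=x\sqrt t\,\}.
\]
If $t\in A$, then $x>0$ and, by continuity of $W$, the function $R$ is constant near $t$. As $u\mapsto x\sqrt u$ is strictly increasing, $t$ is isolated in $A$. So $A$ is countable. By scaling, $P(t\in A)$ does not depend on $t$, and Fubini's theorem gives
\[
P(1\in A)=\E\int_1^2\mathbf{1}(t\in A)\,dt=0 .
\]
Therefore $P(S_0=x)\le P(1\in A)+P(\|W_1\|=x)=0$. It follows that $P(S_0<q(p))=P(S_0\le q(p))=p$ for $0<p<1$, and Theorem~\ref{thm:main} gives the limits of the two rejection probabilities. \qed

\subsection{Proof of Proposition~\ref{prop:alt}: the parametric alternatives}\label{app:alt}
We treat the estimator first, and then each model.

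\begin{proof}[The estimator]
In every model, the increments $\xi_k=X^i_{t_k}-X^i_{t_{k-1}}$ of coordinate $i$ form a stationary Gaussian sequence with positive variance. Let $m$ be its mean and $r(j)$ its covariance at lag $j$. Then $r(j)\to0$. Indeed, $r(j)$ vanishes for $j\ge1$ for Brownian motion with or without drift, it is $O(j^{2\h-2})$ for fractional Brownian motion, and it is $O(e^{-\lambda_ij\Delta})$ for the Ornstein--Uhlenbeck process. Hence
\[
\mathrm{Cov}(\xi_k^2,\xi_{k+j}^2)=2r(j)^2+4m^2r(j)\longrightarrow0\qquad(j\to\infty),
\]
so the variance of $n^{-1}\sum_{k\le n}\xi_k^2$ tends to $0$. Summing over $i=1,2$ gives $\hat\sigma_n^2\to c^2$ in $L^2$.
\end{proof}

\begin{proof}[Fractional Brownian motion]
Appendix~\ref{app:thm}, with \eqref{eq:scalingh} in place of \eqref{eq:scaling} and $B^{\h}$ in place of $W$, shows that $D_n/(\sigma(n\Delta)^{\h})\Rightarrow\sup_{s\le1}\|B^{\h}_s\|$. Here $c=\sigma\Delta^{\h-1/2}$, so
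\[
n^{1/2-\h}\,T_n=\frac{c}{\hat\sigma_n}\cdot\frac{D_n}{\sigma(n\Delta)^{\h}},
\]
and Slutsky's lemma applies.
\end{proof}

\begin{proof}[Brownian motion with drift]
By \eqref{eq:scaling},
\[
\frac{D_n}{n\Delta}\overset{d}{=}\max_{1\le k\le n}\Big\|\frac kn\,v+\frac{\sigma}{\sqrt{n\Delta}}\,W_{k/n}\Big\| .
\]
The right-hand side differs from $\|v\|$ by at most $\sigma S_0/\sqrt{n\Delta}$. Hence $T_n/\sqrt{n\Delta}=D_n/(n\Delta\,\hat\sigma_n)\to\|v\|/c$ in probability.
\end{proof}

\begin{proof}[Ornstein--Uhlenbeck process]
With $\theta=(\theta_1,\theta_2)$, we have $D_n\le2\max_{0\le k\le n}\|X_{t_k}-\theta\|$. For $\varepsilon>0$, stationarity, a union bound and Markov's inequality give
\[
P\big(D_n>2\varepsilon\sqrt n\big)\le\frac{(n+1)\,\E\|X_{t_0}-\theta\|^4}{\varepsilon^4n^2}\longrightarrow0 .
\]
Since $\hat\sigma_n\to c>0$ in probability, $T_n\to0$ in probability.
\end{proof}

\end{document}
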